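# A short proof of the iteration-complexity of an accelerated non-Euclidean hybrid proximal extragradient method for convex–concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the complexity theorem of Kolossoski and Monteiro [*Optim. Methods Softw.* 32 (2017), Theorem 4.4] for their accelerated non-Euclidean hybrid proximal extragradient method. The setting is theirs: the feasible set is bounded, the distance generating functions are strongly convex on it, and the saddle function is the sum of a closed convex function of $x$ and a convex–concave function with Lipschitz continuous $x$-gradient. The method, its accuracy certificate and the range of its parameters are unchanged, and all constants are explicit. One induction shows that each outer iteration produces an affine function lying between the gap function and a difference of Bregman distances. Averaging these functions proves the theorem. The proof uses no monotone operator theory, transportation formula, smoothness theorem for max-functions, or quoted convergence result.

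**Keywords:** saddle-point problem; complexity; ergodic convergence; hybrid proximal extragradient method; accelerated gradient method; Bregman distances

**2010 Mathematics Subject Classification:** 90C25; 90C47

## 1. Introduction

Let $X$ and $Y$ be bounded convex sets in finite dimensional spaces, and consider the problem

$$\min_{x\in X}\max_{y\in Y}\ \hat\Phi(x,y):=\Phi(x,y)+\phi(x),\tag{1}$$

where $\phi$ is closed and convex, $\Phi$ is convex–concave, and $\nabla_x\Phi$ is Lipschitz continuous. Kolossoski and Monteiro [8] solve (1) by an accelerated non-Euclidean hybrid proximal extragradient (NE-HPE) method. Each outer iteration applies an accelerated gradient scheme to a prox subproblem built from a strongly convex distance generating function. Their main result, [8, Theorem 4.4], bounds the numbers of outer and inner iterations for every prox stepsize $\lambda>0$.

The proof in [8] has four layers:

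1. a smoothness theorem for a regularized max-function, imported from [9] (Proposition 4.1 of [8]);
2. a convergence theorem for an accelerated method on strongly convex composite problems (Proposition 2.6, stated without proof);
3. a conversion of that theorem into an inexact inclusion and a relative error condition (Lemmas 4.5–4.7);
4. an ergodic analysis of the NE-HPE framework through enlargements and the weak transportation formula (Propositions 2.3–2.5, Lemmas 3.2–3.4, Theorem 3.5 and Corollary 3.7).

The goal of this paper is to prove the same theorem directly. Two observations make this possible.

First, the max-function need not be formed. We state the invariant of the inner scheme for every $y\in Y$, and in the induction step we apply it to the dual point that the scheme has just computed. The only smoothness estimate needed then follows from convexity and Young's inequality. This replaces layers 1 and 2 by two short lemmas.

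Second, the output $(\tilde\lambda,\tilde z,z_+,r,\varepsilon)$ of an outer iteration started at $z_-$ is best read as one affine function, $e(z)=\varepsilon+\langle r,\tilde z-z\rangle$. With $D$ denoting the Bregman distance, we show that

$$\hat\Phi(\tilde x,y)-\hat\Phi(x,\tilde y)\ \le\ e(z)\ \le\ \frac{D(z,z_-)-D(z,z_+)}{\tilde\lambda},\qquad\forall z=(x,y)\in X\times Y.\tag{2}$$

The certificate of [8] is exactly the supremum of the weighted average of these affine functions. Under averaging, the left side of (2) is handled by Jensen's inequality and the right side telescopes. This removes layer 4. The relative error condition of layer 3 becomes a by-product that the complexity proof never uses.

Apart from elementary facts about convex sets and functions, we quote only the subdifferential sum rule.

Section 2 fixes the notation and assumptions. Section 3 has three subsections. Section 3.1 describes the inner scheme and states a sharper form of (2), Section 3.2 deduces the main theorem, and Section 3.3 proves the sharper form. Section 4 contains final remarks. The Appendix shows that the prox steps are well defined and that a convexity hypothesis used implicitly in [8] cannot be dropped.

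### 1.1 Previous related works

The HPE framework and its Bregman version are due to Solodov and Svaiter [14,15]; for later work on the non-Euclidean framework see [5]. He and Monteiro [6] combined the framework with an accelerated inner scheme for Euclidean problems with bilinear coupling. The method and the theorem treated here are those of [8], which contains the only earlier proof known to us.

The techniques we use are classical, and our contribution is to combine them so that the intermediate theory is not needed. The induction in Lemma 3.5 is the estimate-sequence argument of Nesterov [12], in the form used by Tseng [16]. Averaging the dual responses also goes back to [12]. Telescoping the three-point identity of Chen and Teboulle [2] to bound a duality gap is the argument behind Nemirovski's prox-method [10]. The affine minorant and the estimates that conclude Section 3.3 are condensed from Lemmas 4.5–4.7 of [8].

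Working with a two-sided model instead of a Lipschitz gradient is in the spirit of Devolder, Glineur and Nesterov [3]. For the usual route through Danskin's theorem, see Hien, Zhao and Haskell [7, Proposition 2.1]. Certificates formed by averaging affine functions are studied by Nemirovski, Onn and Rothblum [11] and, for accelerated composite minimization, by Burns and Liang [1]. Fomin and Gasnikov [4, Lemma 21] give a related Euclidean two-point inequality for smooth convex prox subproblems.

## 2. Background material

### 2.1 Basic notation and definitions

Let $\mathcal X$ and $\mathcal Y$ be finite dimensional inner product spaces, and give $\mathcal X\times\mathcal Y$ the product inner product. Each of $\mathcal X$ and $\mathcal Y$ carries an arbitrary norm $\|\cdot\|$, and $\|\cdot\|_*$ is the dual norm on $\mathcal X$.

A function $h$ is *$\kappa$-strongly convex* on a convex set $C$ if

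$$h(sx+(1-s)p)\le sh(x)+(1-s)h(p)-\tfrac\kappa2 s(1-s)\|x-p\|^2,\qquad\forall x,p\in C,\ s\in[0,1].$$

If $p$ minimizes $h$ on $C$, the left side is at least $h(p)$. Dividing by $s$ and letting $s\downarrow0$ then gives

$$h(x)\ge h(p)+\tfrac\kappa2\|x-p\|^2,\qquad\forall x\in C.\tag{3}$$

As in [8], a *distance generating function* is a proper closed convex function $w$ with the following properties. Its domain $W$ is closed, $w$ is continuous on $W$ and continuously differentiable on $W^0:=\operatorname{int}W$, and $\partial w(z)\ne\emptyset$ exactly when $z\in W^0$. Its Bregman distance is

$$D(z,c):=w(z)-w(c)-\langle\nabla w(c),z-c\rangle\ge0,\qquad c\in W^0.$$

Expanding this definition gives the three-point identity

$$\langle\nabla w(c)-\nabla w(p),\,p-z\rangle=D(z,c)-D(z,p)-D(p,c),\qquad\forall c,p\in W^0,\ z\in W.\tag{4}$$

### 2.2 The saddle-point problem

Let $w_1$ and $w_2$ be distance generating functions on $\mathcal X$ and $\mathcal Y$, with Bregman distances $D_1$ and $D_2$. From now on $w(x,y):=w_1(x)+w_2(y)$, so that $D=D_1+D_2$, and $Z:=X\times Y$. We assume throughout:

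**(C.1)** $Z$ is nonempty, bounded and convex, and $\phi$ is a proper closed convex function with domain $X$.

**(C.2)** For each $(x,y)\in Z$, the function $\Phi(\cdot,y)$ is convex on $X$, and $-\Phi(x,\cdot)$, extended by $+\infty$ outside $Y$, is closed and convex.

**(C.3)** For each $y\in Y$, the function $\Phi(\cdot,y)$ is differentiable on $X$. There are constants $L_{xx},L_{xy}\ge0$, not both zero, such that

$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(u,v)\|_*\le L_{xx}\|x-u\|+L_{xy}\|y-v\|,\qquad\forall(x,y),(u,v)\in Z.$$

**(C.4)** $\operatorname{ri}Z\subset W^0$.

**(C.5)** $w_1$ is $\eta_1$-strongly convex on $X$ and $w_2$ is $\eta_2$-strongly convex on $Y$, where $\eta_1,\eta_2>0$.

These are the conditions of [8, Section 4], with two implicit requirements written out. First, the method is undefined if $L_{xx}=L_{xy}=0$. Second, the list in [8] asks only for convexity of $\hat\Phi(\cdot,y)$, but the proof of Lemma 4.6 there uses convexity of $\Phi(\cdot,y)$. Example A.2 shows that the theorem is false without it.

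For $\tilde z=(\tilde x,\tilde y)$ and $z=(x,y)$ in $Z$, define

$$G(\tilde z,z):=\hat\Phi(\tilde x,y)-\hat\Phi(x,\tilde y),\qquad\operatorname{gap}(\tilde z):=\sup_{z\in Z}G(\tilde z,z).$$

The function $G(\cdot,z)$ is convex, and $G(\tilde z,\tilde z)=0$.

**Definition 2.1.** A pair $(\tilde z,\varepsilon)\in Z\times\mathbb R_+$ is an *$\bar\varepsilon$-saddle-point* of $\hat\Phi$ if $\operatorname{gap}(\tilde z)\le\varepsilon\le\bar\varepsilon$.

This is Definition 3.6 of [8]. Indeed, the function $\hat\Phi_{\tilde z}$ used there is $-G(\tilde z,\cdot)$, extended by $+\infty$, so $0\in\partial_\varepsilon\hat\Phi_{\tilde z}(\tilde z)$ means $\operatorname{gap}(\tilde z)\le\varepsilon$.

## 3. The accelerated NE-HPE method

Fix $\lambda>0$, $\sigma\in(0,1]$ and $\tau\in(0,1)$, and set

$$\theta:=\max\{1-\sigma,\tau\}\in(0,1),\qquad\mu:=\frac{\eta_1}{\lambda},\qquad L:=2\Big(L_{xx}+\frac{\lambda}{\eta_2}L_{xy}^2\Big).$$

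### 3.1 The inner scheme

This subsection describes the inner scheme and states its two properties. Given a centre $z_-=(x_-,y_-)\in Z\cap W^0$, write $d_1:=D_1(\cdot,x_-)$ and $d_2:=D_2(\cdot,y_-)$, and let

$$y_t(x):=\operatorname*{argmax}_{y\in Y}\Big\{\Phi(x,y)-\frac1t\,d_2(y)\Big\},\qquad x\in X,\ t>0.$$

The scheme below is Algorithm 2 of [8], with its running averages written as sums.

> **Algorithm 1.** Input: $z_-\in Z\cap W^0$.
>
> **(0)** Set $A_0=0$, $x_0=\tilde x_0=x_-$ and $k=1$.
>
> **(1)** Let $a_k>0$ and $A_k:=A_{k-1}+a_k$ be determined by
> $$La_k^2=(1+\mu A_{k-1})A_k,\tag{5}$$
> and set
> $$u_k:=\frac{A_{k-1}\tilde x_{k-1}+a_kx_{k-1}}{A_k},\qquad v_k:=y_\lambda(u_k),$$
> $$\ell_k:=\Phi(u_k,v_k)+\langle\nabla_x\Phi(u_k,v_k),\,\cdot-u_k\rangle,\qquad\Theta_k:=\frac1{A_k}\sum_{i=1}^ka_i\ell_i.$$
>
> **(2)** Set
> $$t_k:=\Big(\frac1\lambda+\frac1{\eta_1A_k}\Big)^{-1},\qquad x_k:=\operatorname*{argmin}_{x\in X}\Big\{\Theta_k(x)+\phi(x)+\frac1{t_k}d_1(x)\Big\},$$
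> $$\tilde x_k:=\frac{A_{k-1}\tilde x_{k-1}+a_kx_k}{A_k},\qquad\tilde y_k:=\frac1{A_k}\sum_{i=1}^ka_iv_i.$$
>
> **(3)** If $t_k<\theta\lambda$, increase $k$ by one and go to step 1. Otherwise set $y_+:=y_{t_k}(\tilde x_k)$ and
> $$\delta:=\hat\Phi(\tilde x_k,y_+)-\Theta_k(x_k)-\phi(x_k),$$
> and stop with the output
> $$\tilde\lambda:=t_k,\qquad\tilde z:=(\tilde x_k,\tilde y_k),\qquad z_+:=(x_k,y_+),$$
> $$r:=\frac{\nabla w(z_-)-\nabla w(z_+)}{\tilde\lambda},\qquad\varepsilon:=\delta-\langle r,\tilde z-z_+\rangle.$$

By Proposition A.1 and the convexity of $Z$, every step is well defined, $\tilde z\in Z$ and $z_+\in Z\cap W^0$. The next result is the core of the analysis. It is proved in Section 3.3.

**Proposition 3.1.** *The output of Algorithm 1 satisfies, for every $z\in Z$,*

$$G(\tilde z,z)\ \le\ \varepsilon+\langle r,\tilde z-z\rangle\ \le\ \frac{D(z,z_-)-D(z,z_+)}{\tilde\lambda}-\frac{D(\tilde z,z_-)}{\lambda}.\tag{6}$$

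**Lemma 3.2.** *Algorithm 1 stops with $\tilde\lambda\in[\theta\lambda,\lambda]$ after at most*

$$K:=\left\lceil\sqrt{\frac{8\theta}{1-\theta}\cdot\frac{\lambda\big(L_{xx}+\lambda L_{xy}^2/\eta_2\big)}{\eta_1}}\ \right\rceil$$

*iterations.*

*Proof.* By (5) we have $a_k\ge\sqrt{A_k/L}$, and so

$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}\ge\frac1{2\sqrt L}.$$

Hence $A_k\ge k^2/(4L)$, which gives $\mu A_k\ge\theta/(1-\theta)$ for $k\ge K$. Since $t_k/\lambda=\mu A_k/(1+\mu A_k)$, the claim follows. ∎

### 3.2 The outer method and its iteration-complexity

This subsection states the method of [8] and proves the main theorem.

> **Accelerated NE-HPE method.** Choose $z_0\in Z\cap W^0$. For $j=1,2,\dots$, call Algorithm 1 with $z_-=z_{j-1}$, and denote its output $(\tilde\lambda,\tilde z,z_+,r,\varepsilon)$ by $(\lambda_j,\tilde z_j,z_j,r_j,\varepsilon_j)$.

With $\Lambda_j:=\sum_{i=1}^j\lambda_i$, the ergodic quantities and the certificate of [8] are

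$$\tilde z_j^a:=\frac1{\Lambda_j}\sum_{i=1}^j\lambda_i\tilde z_i,\qquad r_j^a:=\frac1{\Lambda_j}\sum_{i=1}^j\lambda_ir_i,\qquad\varepsilon_j^a:=\frac1{\Lambda_j}\sum_{i=1}^j\lambda_i\big[\varepsilon_i+\langle r_i,\tilde z_i-\tilde z_j^a\rangle\big],$$

$$\tilde\varepsilon_j:=\varepsilon_j^a+\sup_{z\in Z}\langle r_j^a,\tilde z_j^a-z\rangle.$$

Let $R:=\sup_{z\in Z}D(z,z_0)$. This is finite, because $w$ is continuous on the compact set $\operatorname{cl}Z=\operatorname{cl}(\operatorname{ri}Z)\subset W$.

**Theorem 3.3.** *Assume C.1–C.5, and let $\lambda>0$, $\sigma\in(0,1]$, $\tau\in(0,1)$ and $z_0\in Z\cap W^0$ be arbitrary. Then the accelerated NE-HPE method has the following properties.*

*(a) For every $j\ge1$,*

$$0\le\operatorname{gap}(\tilde z_j^a)\le\tilde\varepsilon_j\le\frac R{\Lambda_j}\le\frac R{\theta\lambda j}.\tag{7}$$

*In particular, given $\bar\varepsilon>0$, the pair $(\tilde z_j^a,\tilde\varepsilon_j)$ is an $\bar\varepsilon$-saddle-point of $\hat\Phi$ for every $j\ge j_0:=\max\{1,\lceil R/(\theta\lambda\bar\varepsilon)\rceil\}$.*

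*(b) Every outer iteration uses at most $K$ inner iterations.*

*Hence at most $Kj_0$ inner iterations are needed to find an $\bar\varepsilon$-saddle-point.*

*Proof.* Part (b) and the bound $\Lambda_j\ge\theta\lambda j$ follow from Lemma 3.2. For $z\in Z$, the definitions give

$$E_j(z):=\frac1{\Lambda_j}\sum_{i=1}^j\lambda_i\big[\varepsilon_i+\langle r_i,\tilde z_i-z\rangle\big]=\varepsilon_j^a+\langle r_j^a,\tilde z_j^a-z\rangle,$$

so that $\tilde\varepsilon_j=\sup_{z\in Z}E_j(z)$. By the convexity of $G(\cdot,z)$, inequality (6) and $D\ge0$,

$$G(\tilde z_j^a,z)\le\frac1{\Lambda_j}\sum_{i=1}^j\lambda_iG(\tilde z_i,z)\le E_j(z)\le\frac1{\Lambda_j}\sum_{i=1}^j\big[D(z,z_{i-1})-D(z,z_i)\big]\le\frac{D(z,z_0)}{\Lambda_j}.$$

Taking the supremum over $z\in Z$ proves (7). ∎

Two remarks are in order. First, as in [8], regard $\sigma$ and $\tau$ as fixed, and leave aside the trivial case $R=0$, in which $Z$ is a single point. Then $j_0=\mathcal O(\lceil R/(\lambda\bar\varepsilon)\rceil)$ and

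$$Kj_0=\mathcal O\left(\left\lceil\sqrt{\frac{\lambda\big(L_{xx}+\lambda L_{xy}^2/\eta_2\big)}{\eta_1}}\ \right\rceil\left\lceil\frac R{\lambda\bar\varepsilon}\right\rceil\right),$$

so Theorem 3.3 contains every assertion of [8, Theorem 4.4]. Second, the choice $\lambda=R/\bar\varepsilon$ turns this bound into

$$\mathcal O\left(1+\frac{RL_{xy}}{\bar\varepsilon\sqrt{\eta_1\eta_2}}+\sqrt{\frac{RL_{xx}}{\bar\varepsilon\eta_1}}\right).$$

### 3.3 Proof of Proposition 3.1

Fix one run of Algorithm 1. For $(x,y)\in Z$, define the regularized saddle function and its $k$th model by

$$\Psi(x,y):=\hat\Phi(x,y)+\frac{d_1(x)-d_2(y)}\lambda,\qquad\psi_k(x):=\ell_k(x)+\phi(x)+\frac{d_1(x)-d_2(v_k)}\lambda.$$

Each $\psi_k$ is convex on $X$. The first lemma compares $\psi_k$ with $\Psi$.

**Lemma 3.4.** *For every $k\ge1$ and $(x,y)\in Z$,*

$$\psi_k(x)\le\Psi(x,v_k),\qquad\Psi(x,y)\le\psi_k(x)+\frac L2\|x-u_k\|^2.\tag{8}$$

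*Proof.* The first inequality says that $\ell_k\le\Phi(\cdot,v_k)$ on $X$, which holds by convexity. For the second, write $(u,v)=(u_k,v_k)$, $p=\|x-u\|$ and $q=\|y-v\|$, and split

$$\Psi(x,y)-\psi_k(x)=\big[\Phi(x,y)-\Phi(u,y)-\langle\nabla_x\Phi(u,v),x-u\rangle\big]+\big[\Psi(u,y)-\Psi(u,v)\big].$$

By the convexity of $\Phi(\cdot,y)$ and C.3, the first bracket is at most

$$\langle\nabla_x\Phi(x,y)-\nabla_x\Phi(u,v),\,x-u\rangle\le L_{xx}p^2+L_{xy}pq.$$

The point $v$ minimizes the $(\eta_2/\lambda)$-strongly convex function $-\Psi(u,\cdot)$ on $Y$. By (3), the second bracket is therefore at most $-\eta_2q^2/(2\lambda)$. Young's inequality now gives

$$L_{xx}p^2+L_{xy}pq-\frac{\eta_2}{2\lambda}q^2\le\Big(L_{xx}+\frac{\lambda L_{xy}^2}{2\eta_2}\Big)p^2\le\frac L2p^2.\qquad∎$$

Next, accumulate the models on $X$ by setting $M_0:=d_1/\eta_1$ and $M_k:=M_{k-1}+a_k\psi_k$. By the definitions of $\Theta_k$ and $t_k$,

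$$M_k=A_k\Big[\Theta_k+\phi+\frac{d_1}{t_k}\Big]-\frac1\lambda\sum_{i=1}^ka_id_2(v_i),\qquad k\ge1.\tag{9}$$

Thus, for every $k\ge0$, the point $x_k$ minimizes $M_k$ on $X$. The coefficient of $d_1$ in $M_k$ is $(1+\mu A_k)/\eta_1$, so $M_k$ is $(1+\mu A_k)$-strongly convex.

**Lemma 3.5.** *For every $k\ge0$ and $y\in Y$, we have $A_k\Psi(\tilde x_k,y)\le M_k(x_k)$.*

*Proof.* Both sides vanish for $k=0$. Let $k\ge1$ and assume the claim for $k-1$. Applying it with $y=v_k$ and using the first inequality in (8), we obtain

$$M_{k-1}(x_{k-1})\ge A_{k-1}\Psi(\tilde x_{k-1},v_k)\ge A_{k-1}\psi_k(\tilde x_{k-1}).$$

Since $\tilde x_k-u_k=(a_k/A_k)(x_k-x_{k-1})$, relation (5) gives

$$(1+\mu A_{k-1})\|x_k-x_{k-1}\|^2=A_kL\|\tilde x_k-u_k\|^2.$$

These two relations and (3), applied to $M_{k-1}$, yield the first inequality below:

$$\begin{aligned}
M_k(x_k)&=M_{k-1}(x_k)+a_k\psi_k(x_k)\\
&\ge A_{k-1}\psi_k(\tilde x_{k-1})+a_k\psi_k(x_k)+\frac{A_kL}2\|\tilde x_k-u_k\|^2\\
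&\ge A_k\Big[\psi_k(\tilde x_k)+\frac L2\|\tilde x_k-u_k\|^2\Big]\ \ge\ A_k\Psi(\tilde x_k,y).
\end{aligned}$$

The last line uses the convexity of $\psi_k$ and the second inequality in (8). ∎

*Proof of Proposition 3.1.* Let $k$ be the last iteration, and let $z=(x,y)\in Z$. By the definition of $\varepsilon$, the middle term of (6) is

$$e(z):=\delta+\langle r,z_+-z\rangle.$$

*Lower bound.* By Proposition A.1, the two components of $r$ are subgradients of $\Theta_k+\phi$ at $x_k$ and of $-\hat\Phi(\tilde x_k,\cdot)$ at $y_+$. Adding the two subgradient inequalities gives

$$e(z)\ge\hat\Phi(\tilde x_k,y)-\Theta_k(x)-\phi(x).$$

By C.2,

$$\Theta_k(x)\le\frac1{A_k}\sum_{i=1}^ka_i\Phi(x,v_i)\le\Phi(x,\tilde y_k).$$

Hence $e(z)\ge G(\tilde z,z)$.

*Upper bound.* Apply Lemma 3.5 with $y=y_+$. By (9) and the convexity of $d_2$,

$$\hat\Phi(\tilde x_k,y_+)+\frac{d_1(\tilde x_k)-d_2(y_+)}\lambda\le\Theta_k(x_k)+\phi(x_k)+\frac{d_1(x_k)}{\tilde\lambda}-\frac{d_2(\tilde y_k)}\lambda.$$

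Since $\tilde\lambda\le\lambda$ and $d_2\ge0$, this implies

$$\delta\le\frac{D(z_+,z_-)}{\tilde\lambda}-\frac{D(\tilde z,z_-)}\lambda.$$

On the other hand, (4) gives

$$\langle r,z_+-z\rangle=\frac{D(z,z_-)-D(z,z_+)-D(z_+,z_-)}{\tilde\lambda}.$$

The sum of the last two relations is the upper bound in (6). ∎

## 4. Concluding remarks

Although the HPE conditions were not needed above, they can be read off from (6). Its left inequality is the inclusion $r\in\partial_\varepsilon\hat\Phi_{\tilde z}(\tilde z)$. Taking $z=\tilde z$ in (6) gives $\varepsilon\ge0$ and

$$D(\tilde z,z_+)+\tilde\lambda\varepsilon\le\Big(1-\frac{\tilde\lambda}\lambda\Big)D(\tilde z,z_-)\le\sigma D(\tilde z,z_-).$$

These are conditions (39) and (40) of [8], so the method is indeed an instance of the NE-HPE framework. The analysis of that framework for general maximal monotone operators [8, Theorem 3.5] is a separate result, which we neither use nor reprove.

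Section 3.3 makes no use of the stopping test. Hence $\operatorname{gap}(\tilde z_j^a)\le\tilde\varepsilon_j\le R/\Lambda_j$ remains true if each inner run is stopped after any positive number of iterations, a fact implicit in the case $\sigma=1$ of [8]. In our proof, the test serves only to keep $\lambda_j$ above $\theta\lambda$.

## Appendix

The first result is the standard fact that Bregman prox steps are well defined. It applies to both subproblems of Algorithm 1: take $w_1$ with $h=\Theta_k+\phi$, and $w_2$ with $h=-\Phi(x,\cdot)$ extended by $+\infty$ outside $Y$.

**Proposition A.1.** *Let $w$ be a distance generating function, and let $h$ be a proper closed convex function with bounded domain $C$. Assume that $\operatorname{ri}C\subset W^0$ and that $w$ is strongly convex on $C$. Then, for all $c\in W^0$ and $t>0$, the function $h+D(\cdot,c)/t$ has a unique minimizer $p$. Moreover, $p\in C\cap W^0$ and*

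$$\frac{\nabla w(c)-\nabla w(p)}t\in\partial h(p).$$

*Proof.* The function is proper and closed with bounded domain, so it has a minimizer $p\in C$, which is unique by (3). The sum rule [13, Theorem 23.8] states that $\partial(f+g)=\partial f+\partial g$ for proper convex functions whose domains have intersecting relative interiors. It gives

$$0\in\partial h(p)+\frac{\partial w(p)-\nabla w(c)}t.$$

Hence $\partial w(p)\neq\emptyset$, so $p\in W^0$ and $\partial w(p)=\{\nabla w(p)\}$. ∎

The following example plays no part in the proof. It shows that convexity of $\Phi(\cdot,y)$ in C.2 cannot be weakened to convexity of $\hat\Phi(\cdot,y)$.

**Example A.2.** Take $X=[-1,1]$, $Y=\{0\}$ and $w_1=w_2=(\cdot)^2/2$ on $\mathbb R$. Let $\Phi(x,y)=x-x^2/2$, and let $\phi(x)=x^2/2$ on $X$. Then $\hat\Phi(x,y)=x$ and $\operatorname{gap}(x,0)=x+1$.

Choose $L_{xx}=1$, $L_{xy}=0$, $\lambda=2$, $\sigma=1$ and $\tau=1/5$. Every inner run stops at $k=1$, with $t_1=2/5$ and

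$$\Theta_1(x)+\phi(x)=x+\tfrac12(x-x_-)^2,\qquad\tilde x_1=x_1=\max\{-1,\ x_--2/7\}.$$

With $s:=x_--x_1\in[0,2/7]$, its output has $r=(5s/2,0)$ and $\varepsilon=-s^2/2$. Therefore

$$\varepsilon+\langle r,\tilde z-z\rangle\le\tfrac57\operatorname{gap}(\tilde z),\qquad\forall z\in Z.$$

Since the gap is affine here, averaging gives $\tilde\varepsilon_j\le\frac57\operatorname{gap}(\tilde z_j^a)$. If $z_0=(0,0)$, then $\operatorname{gap}(\tilde z_j^a)>0$ for every $j$. Thus $(\tilde z_j^a,\tilde\varepsilon_j)$ is never an $\bar\varepsilon$-saddle-point.
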